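# Strong Semidefinite Duals of Single-Exponential Size for Linear Copositive Programs with Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known strong duals of a linear copositive problem are stated over the completely positive cone or over facial reduction cones. We show that, for rational data, there is a strong dual that is an ordinary semidefinite problem. It can be written down in time $2^{O(p)}L^{O(1)}$, where $p$ is the matrix order and $L$ is the bit length of the data. Neither a constraint qualification nor primal attainment is assumed. The construction rests on an algorithm that reduces the copositive problem exactly to a semidefinite problem of polynomial size. This algorithm makes $2^{o(p)}L$ calls to an exact semidefinite solver, on instances with $2^{p+o(p)}L$ small matrix inequalities, and performs $2^{p+o(p)}L$ arithmetic operations. The same reductions apply to the optimal value of a completely positive problem with rational data.

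**Keywords.** Completely positive matrices; Copositive programming; Exact algorithms; Semidefinite programming; Strong duality.

**2020 Mathematics Subject Classification.** 90C22, 90C25, 90C46, 90C60.

## 1. Introduction

A linear copositive problem asks for the minimum of a linear function over an affine section of the cone of copositive matrices. Many hard quadratic and combinatorial problems have exact formulations of this kind [1, 2].

When the Slater condition fails, the Lagrange dual of a conic problem may have a gap. One then looks for a *strong dual*: a problem that gives valid bounds, has the primal optimal value, and attains this value if it is finite. Ramana [3] found such a dual for semidefinite programming. General cones are treated in [4], and a recent construction for second-order cones is given in [5].

For copositive problems, Kostyukova and Tchemisova [6, 7] obtained an explicit strong dual with completely positive constraints. In [8], they compared it with duals based on exposed faces, facial reduction cones, and polynomial multipliers. These formulations remove the need for regularity, but each of them still involves an intractable cone. It is natural to ask whether this cone can be removed too, and at what cost.

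There are obstacles. For $p\ge5$, the copositive cone has no semidefinite representation of any size [9]. Parrilo's hierarchy does not exhaust the cone for $p\ge 6$ [10], and adaptive polyhedral methods [11] give approximations in general. A single given matrix can be tested exactly, either through its $2^p$ principal submatrices [12] or by finitely many semidefinite problems [13]. For optimization in $n$ variables, quantifier elimination [14] gives an exact method with cost $2^{O(np)}L^{O(1)}$. Its exponent is cubic in $p$ when $n$ is of order $p^2$.

In this paper, we prove that a copositive problem with rational data can be transformed, in time $2^{O(p)}L^{O(1)}$ and without any oracle, into one semidefinite problem that is a strong dual for it. The main step is an algorithm that uses subexponentially many exact semidefinite solves. Apart from the dependence on $L$, its remaining work exceeds that of the classical test of one matrix by a factor $2^{o(p)}$. To our knowledge, no single-exponential exact reduction was known. These results are reductions: exact semidefinite programming is itself not known to take polynomial time.

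The algorithm searches only for the *orders of magnitude* of the entries of the active indices, and leaves their exact values to the solver. Two facts make this search affordable.

- If a matrix is copositive on supports of size $k$, then its violated indices with supports of size at most $k+j$ lie close to subspaces of dimension $O(j^4\log^2 p)$.
- In logarithmic coordinates, the violated indices near such a subspace are approximated by a short list of convex polyhedra.

Several ingredients are borrowed. The validity of our cuts is proved by the rounding argument of Nemirovski, Roos and Terlaky [15]. Progress is measured against an unknown small basis, as in Clarkson's method [16], by means of Grünbaum's inequality [17]. The last step of Lemma 4.2 is a greedy argument of core-set type [18]. Section 6 uses devices from [3, 19, 20].

Section 2 contains notation and known results. The main theorems are stated in Section 3, where they are reduced to a regular problem. Section 4 studies violated indices. The algorithm is given in Section 5, the dual is constructed in Section 6, and Section 7 concludes.

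## 2. Notation and Preliminary Results

Let $p\ge2$ and $P=\{1,\dots,p\}$. We write $\mathbb I$ for the identity matrix, $e$ for a vector of ones, and $A\bullet B$ for the trace product. For a symmetric matrix $B$ and $S\subset P$, the corresponding principal submatrix is $B_S$. We identify $\mathbb R^S$ with the vectors supported in $S$. Inequalities, absolute values, logarithms and rounding of vectors are understood entrywise.

A symmetric matrix $B$ is *$k$-copositive* if $t^\top Bt\ge0$ for all $t\ge0$ with at most $k$ nonzero entries. The $p$-copositive matrices form the cone $\mathscr{COP}^p$. Its dual is the completely positive cone $\mathscr{CP}^p$.

With $\mathscr A(x)=A_0+\sum_{s=1}^n x_sA_s$, consider the pair

$$\mathbf{COP}:\quad \inf\ c^\top x\ \ \text{s.t. } \mathscr A(x)\in\mathscr{COP}^p,$$

$$\mathbf{DLP}:\quad \sup\ -U\bullet A_0\ \ \text{s.t. } U\bullet A_s=c_s,\ s=1,\dots,n,\quad U\in\mathscr{CP}^p.$$

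Optimal values are denoted by $val(\cdot)\in[-\infty,+\infty]$.

**Standing assumptions.** The data are rational, of total bit length $L$, and $n\le p^2$. The last condition can always be arranged without changing either optimal value: set $x_s=0$ successively whenever $(A_s,c_s)$ is a linear combination of the remaining pairs. All implied constants below are absolute.

**Theorem 2.1** (Ramana [3]). *Every semidefinite problem has an explicit semidefinite dual that satisfies weak duality. If the primal is consistent, the optimal values agree, and the dual attains this value when it is finite. Every system of linear matrix inequalities has an explicit alternative system such that exactly one of the two is consistent. Both constructions take polynomial time, and their coefficients are affine functions of the original ones.*

Call a first-order formula over the reals *tame of height $\tau$* if it has $O(1)$ quantifier blocks and $p^{O(1)}$ variables, and involves at most $2^\tau$ polynomials of degree $O(1)$ whose rational coefficients have bit length at most $\tau$.

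**Lemma 2.2.** *A nonempty set defined by a tame formula of height $\tau$ contains a point whose nonzero coordinates $\xi$ all satisfy $\big|\log_2|\xi|\big|\le\tau2^{p^{O(1)}}$.*

This is a standard consequence of quantifier elimination [14, Theorem 14.16] and of the bound on the radius of a ball meeting a semialgebraic set [21]. For the lower bound, one adjoins the reciprocals of the nonzero coordinates as new variables.

Put $N=n+1$ and $z=(x,\mu)\in\mathbb R^N$. For $\eta,\theta>0$, define

$$\mathscr B(z)=\mathscr A(x)+\mu\mathbb I,\qquad f(z)=c^\top x+\eta\|x\|^2+\theta\mu^2 .$$

The function $f$ has a unique minimizer on every nonempty closed convex set.

**Lemma 2.3.** *Let $T\subset\mathbb R^p\setminus\{0\}$ be compact. Let $C\subset\mathbb R^N$ be closed and convex, and contain $(0,\mu)$ for all large $\mu$. Let $z^*$ minimize $f$ subject to $z\in C$ and $t^\top\mathscr B(z)t\ge0$ for all $t\in T$. Then $z^*$ remains the minimizer when $T$ is replaced by a suitable set of at most $N$ of its elements, all active at $z^*$.*

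*Proof.* We may assume $T\ne\emptyset$. The concave function $\min_{t\in T}t^\top\mathscr B(z)t$ is positive at $(0,\mu)$ for large $\mu$, so the Karush–Kuhn–Tucker conditions hold. Thus $\nabla f(z^*)$, plus a normal vector to $C$, is a nonnegative combination of gradients of active constraints. By Carathéodory's theorem, $N$ of them suffice. □

## 3. The Main Results and a Regular Auxiliary Problem

For a family $\mathscr S$ of subsets of $P$, consider the semidefinite problem

$$\mathbf{SDP}(\mathscr S):\quad \inf\ c^\top x\ \ \text{s.t. } \mathscr A(x)_S\succeq0\ \ \forall S\in\mathscr S .$$

Its Lagrange dual $\mathbf{DSDP}(\mathscr S)$ is obtained from (**DLP**) by letting $U$ range over the sums of positive semidefinite matrices supported on members of $\mathscr S$.

A *solver call* returns the exact minimizer $z$ of $f$ subject to given linear matrix inequalities, which may contain auxiliary variables.

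**Theorem 3.1.** *For rational data with $n\le p^2$, a deterministic algorithm finds families $\mathscr S$ and $\mathscr S'$, each with at most $n+1$ members, with the following properties.*

*(i) $val(\mathbf{SDP}(\mathscr S))=val(\mathbf{COP})$. One of these problems has an optimal solution if and only if the other does. In that case, their optimal solutions of least Euclidean norm coincide.*

*(ii) $val(\mathbf{DSDP}(\mathscr S'))=val(\mathbf{DLP})$.*

*The algorithm makes $2^{o(p)}L$ solver calls, each with at most $2^{p+o(p)}L$ matrix inequalities of order at most $p+1$. In addition, it performs $2^{p+o(p)}L$ exact arithmetic operations and comparisons of real numbers.*

**Theorem 3.2** (Strong duality). *For rational data, a deterministic Turing machine constructs, in time $2^{O(p)}L^{O(1)}$, a semidefinite maximization problem* (**SD**) *with rational coefficients and the following properties.*

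*(i) Every feasible value of* (**SD**) *is a lower bound for* (**COP**).

*(ii) If* (**COP**) *is consistent, then $val(\mathbf{SD})=val(\mathbf{COP})$, and* (**SD**) *attains this value when it is finite.*

*Within the same time, the machine constructs a semidefinite system that is consistent exactly when* (**COP**) *is inconsistent, and a semidefinite problem with optimal value $val(\mathbf{DLP})$.*

These statements do not conflict with [9]. The constraints of the semidefinite problems depend on $c$, and they do not represent the feasible set of (**COP**).

**Remark 3.3.** The stability number of a graph on $p$ vertices is the value of a copositive problem of order $p$ [2]. If the exponential time hypothesis [22] holds and semidefinite feasibility is solvable in polynomial time, then $2^{O(p)}$ in Theorem 3.2 cannot be replaced by $2^{o(p)}$.

We first remove all degeneracy. Let $\mathscr K$ be either $\mathscr{COP}^p$ or one of the cones

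$$\mathscr K(\mathscr S)=\{B: B_S\succeq0\ \ \forall S\in\mathscr S\}.$$

Consider the strictly feasible problem

$$\mathbf{RP}(\mathscr K):\quad \min\ f(z)\ \ \text{s.t. } \mathscr B(z)\in\mathscr K .$$

Call $\mathscr S$ *sufficient* if $\mathbf{RP}(\mathscr K(\mathscr S))$ and $\mathbf{RP}(\mathscr{COP}^p)$ have the same minimizer.

**Proposition 3.4.** *There are positive integers $a,b\le L2^{p^{O(1)}}$, computable from $p$ and $L$, such that for $\eta=2^{-a}$ and $\theta=2^b$ every sufficient family has property (i) of Theorem 3.1. For another such pair, every sufficient family has property (ii).*

*Proof.* Let $v(\eta,\theta)$ and $x(\eta,\theta)$ be the value and the $x$-part of the minimizer of $\mathbf{RP}(\mathscr K)$. We compare them with the problem

$$\inf\{c^\top x:\mathscr A(x)\in\mathscr K\}.\tag{3.1}$$

Fix $\eta$ and let $\theta\to\infty$. If $v(\eta,\theta)$ stays bounded, then $x$ stays bounded and $\mu\to0$. Hence $v(\eta,\theta)\to+\infty$ when (3.1) is inconsistent. Otherwise, the value and the minimizer converge to those of $c^\top x+\eta\|x\|^2$ on the feasible set of (3.1).

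Now let $\eta\to0$. The value tends to that of (3.1). In the consistent case, the minimizer tends to the optimal solution of least norm if an optimal solution exists. If none exists, its norm tends to infinity.

Apply $\xi\mapsto\xi/(1+|\xi|)$ to each coordinate of $(v,x)$, and call the result $\psi_{\mathscr K}(\eta,\theta)$. This function is bounded and semialgebraic, so the limits

$$\psi_{\mathscr K}(\eta)=\lim_{\theta\to\infty}\psi_{\mathscr K}(\eta,\theta),\qquad \psi_{\mathscr K}=\lim_{\eta\to0}\psi_{\mathscr K}(\eta)$$

exist. By the above, $\psi_{\mathscr K}$ determines the value of (3.1), its solvability, and its optimal solution of least norm.

All these objects have tame definitions of height $Lp^{O(1)}$. We apply Lemma 2.2 three times, with bounds that are uniform in $\mathscr K$.

1. Applied to $\psi_{\mathscr K}-\psi_{\mathscr K'}$, it gives $\gamma=2^{-L2^{p^{O(1)}}}$ such that distinct limits differ by at least $\gamma$ in the maximum norm.
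2. Applied to the set of $\eta_0>0$ such that $\|\psi_{\mathscr K}(\eta)-\psi_{\mathscr K}\|_\infty<\gamma/4$ for all $0<\eta\le\eta_0$, it gives $a$.
3. Applied to the set of $\theta_0>0$ such that $\|\psi_{\mathscr K}(2^{-a},\theta)-\psi_{\mathscr K}(2^{-a})\|_\infty<\gamma/4$ for all $\theta\ge\theta_0$, it gives $b$.

If two cones have the same minimizer at $(2^{-a},2^b)$, their limits differ by less than $\gamma$, and hence coincide. This proves the first assertion.

For the second, reverse the order of the limits. Lagrange duality under the Slater condition gives

$$\lim_{\eta\to0}v(\eta,\theta)=\sup\Big\{-U\bullet A_0-\frac{(\operatorname{trace}U)^2}{4\theta}:\ U\in\mathscr K^*,\ U\bullet A_s=c_s,\ s=1,\dots,n\Big\}.$$

As $\theta\to\infty$, this tends to the value of the Lagrange dual of (3.1). The same three applications of Lemma 2.2, with $b$ chosen before $a$, finish the proof. □

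**Proposition 3.5.** *Given the minimizer $z^*$ of $\mathbf{RP}(\mathscr{COP}^p)$, a sufficient family with at most $N$ members can be found with $2^pp^{O(1)}$ arithmetic operations and $O(Np)$ solver calls.*

*Proof.* Compute $\mathscr S^*=\{S:\mathscr B(z^*)_S\succeq0\}$. A copositive matrix is positive semidefinite on the support of each of its nonnegative zeros [23]. Hence $\mathscr S^*$ contains the supports of the active indices given by Lemma 2.3. Since $\mathscr B(z^*)\in\mathscr K(\mathscr S^*)$, the family $\mathscr S^*$ is sufficient.

Among its subfamilies, sufficiency is preserved by enlargement and is tested by one solver call. By Lemma 2.3, applied to the unit vectors supported on members of a subfamily, an inclusion-minimal sufficient subfamily has at most $N$ members.

To find one, list the members of $\mathscr S^*$ and start with an empty selection. While the selection is insufficient, use bisection to find the shortest prefix of the list that makes it sufficient. Select the last member of this prefix, and keep the rest of the prefix as the new list. No selected member can be omitted from the final selection, by the minimality of the corresponding prefix. So there are at most $N$ bisections, each with $O(p)$ calls. □

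It remains to solve $\mathbf{RP}(\mathscr{COP}^p)$.

## 4. Semidefinite Cuts and the Structure of Violated Indices

Fix an integer $j$ with $1\le j\le p$, and put

$$\rho=\frac1{24\lceil\log_22p\rceil},\quad \delta=6\rho,\quad d=2j+2+\frac{16(j+1)^4}{\rho^2},\quad \Delta=36d,\quad \beta=1+\frac1\Delta .$$

We write $\operatorname{Log}$ for the logarithm to base $\beta$. Note that $\beta^\Delta\ge2$ and $\beta^2-1\le3/\Delta\le\rho$.

Let $u\ge0$ have support $S\ne\emptyset$. A matrix $B$ *satisfies the cut at $u$* if there is $\lambda\in\mathbb R^S_+$ such that

$$t^\top Bt+\sum_{i\in S}\lambda_i\big((t_i-u_i)^2-\delta^2u_i^2\big)\ge0\quad\forall t\in\mathbb R^S.\tag{4.1}$$

This is a linear matrix inequality of order $|S|+1$ in $(B,\lambda)$.

**Lemma 4.1.** *The matrices satisfying the cut at $u$ form a closed convex cone. It contains every $B$ for which $B_S$ is copositive. Every matrix $B$ in it satisfies $t^\top Bt\ge0$ whenever $|t-u|\le\delta u$.*

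*Proof.* The last assertion is immediate. Consider the minimization of $B\bullet X$ over $m\in\mathbb R^S$ and $X\succeq mm^\top$ supported on $S$, subject to

$$X_{ii}-2u_im_i+u_i^2\le\delta^2u_i^2,\qquad i\in S .$$

This semidefinite problem is strictly feasible. By duality, (4.1) is solvable exactly when its value is nonnegative. Writing $X=mm^\top+FF^\top$, with $F$ square and $F_i$ its $i$-th row, we see that the cut is equivalent to

$$m^\top Bm+\operatorname{trace}(F^\top BF)\ge0\quad\text{whenever}\quad (m_i-u_i)^2+\|F_i\|^2\le\delta^2u_i^2\ \ \forall i\in S.\tag{4.2}$$

This shows that the cut defines a closed convex cone.

Let $B_S$ be copositive, and let $m,F$ be as in (4.2). After multiplying $F$ on the right by an orthogonal matrix, we may assume that $F^\top BF$ is diagonal. For every sign vector $\xi$, the vector $w=F\xi$ then satisfies $w^\top Bw=\operatorname{trace}(F^\top BF)$.

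For uniformly random signs, Hoeffding's inequality gives

$$\Pr(|w_i|>u_i/2)\le2\exp\big(-1/(8\delta^2)\big)<1/p .$$

So $|w|\le u/2\le m$ for some $\xi$. The left-hand side of the inequality in (4.2) is the average of the two numbers $(m\pm w)^\top B(m\pm w)$, and both are nonnegative. □

For $S\subset P$, let $\mathscr Y(B,S)$ be the collection of subspaces

$$Y_J=\{y\in\mathbb R^S:(By)_i=0\ \ \forall i\in S\setminus J\},$$

where $J\subset S$, $|J|\le d$, and $B_{S\setminus J}\succ0$. The empty matrix counts as positive definite. There are at most $(p+1)^d$ such subspaces, and $\dim Y_J=|J|\le d$.

**Lemma 4.2.** *Let $B$ be $k$-copositive. Let $t\ge0$ have support $S$ with $|S|\le k+j$, and suppose that $t^\top Bt<0$. Then some subspace in $\mathscr Y(B,S)$ contains a vector $y$ with $y^\top By<0$ and $|y-t|\le\rho t$.*

*Proof.* If $|S|\le d$, take $J=S$. Suppose that $|S|>d$. After a positive diagonal scaling, we may assume that $t_i=1$ for $i\in S$. Write $q(w)=w^\top Bw$.

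*Step 1: a large positive definite block.* Let $I_0\subset S$ be minimal such that $B_{I_0}$ is not copositive. Then $|I_0|\ge k+1$, and there is $v\ge0$ with support exactly $I_0$ and $q(v)<0$. Obtain $I$ by deleting two elements of $I_0$. Then $|S\setminus I|\le j+1$.

We claim that $B_I\succ0$. Otherwise, there is $0\ne w\in\mathbb R^I$ with $q(w)\le0$ and, after a change of sign, $v^\top Bw\le0$. Then $q(v+\lambda w)<0$ for all $\lambda\ge0$. By the minimality of $I_0$, this ray cannot reach the boundary of $\mathbb R^{I_0}_+$. Hence $w\ge0$ and $q(w)=0$.

For each $i\in I_0$, the matrix $B_{I\cup\{i\}}$ is copositive, so $(Bw)_i\ge0$. This forces $v^\top Bw=0$. The preceding argument now applies to $-w$ and gives $-w\ge0$, a contradiction.

*Step 2: a block of maximal determinant.* Among the subsets $I'\subset I$ of size $|I|-j-1$, choose one that maximizes $\det B_{I'}$. Put $K=I\setminus I'$ and

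$$\tau=\min_{i\in I'}\frac{\det B_{I'}}{\det B_{I'\setminus\{i\}}}=\min_{i\in I'}\frac1{(B_{I'}^{-1})_{ii}} .$$

The Cauchy–Schwarz inequality gives

$$\tau h_i^2\le q(h)\qquad\forall h\in\mathbb R^{I'},\ i\in I'.\tag{4.3}$$

For $a\in K$, let $v^a$ minimize $q$ over the vectors in $\mathbb R^{I'\cup\{a\}}$ whose $a$-th entry is $1$. Requiring in addition that the $i$-th entry vanish cannot decrease this minimum. Therefore, for each $i\in I'$,

$$q(v^a)\le\frac{\det B_{(I'\setminus\{i\})\cup\{a\}}}{\det B_{I'\setminus\{i\}}}\le\frac{\det B_{I'}}{\det B_{I'\setminus\{i\}}}.$$

Thus $q(v^a)\le\tau$. Since $\sqrt q$ is a norm on $\mathbb R^I$, we obtain

$$q(w)\le\tau\Big(\sum_{a\in K}|w_a|\Big)^2\qquad\forall w\in W:=\operatorname{span}\{v^a:a\in K\}.\tag{4.4}$$

*Step 3: an estimate of the distance.* For $S\setminus I'\subset J\subset S$, let $y^J$ be the vector in $\mathbb R^S$ that agrees with $t$ on $J$ and satisfies $(By^J)_i=0$ for $i\in S\setminus J$. Put $h^J=t-y^J$ and $E_J=q(h^J)\ge0$. Then $q(t)=q(y^J)+E_J$, so $q(y^J)<0$.

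Take $J_0=S\setminus I'$, $h=h^{J_0}$ and $E=E_{J_0}$. We show that

$$E\le16(j+1)^4\tau.\tag{4.5}$$

We may assume that $E>\tau$. Put $\alpha=\sqrt{\tau/E}<1$ and $\hat t=t-\alpha h$. By (4.3), $\hat t\ge0$. Also $\hat t_a=1$ for $a\in K$, and

$$q(\hat t)=q(t)-(2\alpha-\alpha^2)E<-\sqrt{\tau E}.$$

The subspace $W_0=\{w\in W:w^\top B\hat t=0\}$ has dimension at least $j$. Minimize the sum of the coordinates indexed by $K$ over the polyhedron $(\hat t+W_0)\cap\mathbb R^S_+$. The minimum is attained at a vertex $\hat t+w$ and is at most $j+1$. Hence $\sum_{a\in K}|w_a|\le2(j+1)$.

This vertex has at least $j$ zero coordinates in $S$, so its support has at most $k$ elements. By (4.4),

$$0\le q(\hat t+w)=q(\hat t)+q(w)<-\sqrt{\tau E}+4(j+1)^2\tau .$$

This proves (4.5).

*Step 4: greedy enlargement.* Start with $J=J_0$, which has at most $2j+2$ elements. While $|h^J_i|>\rho$ for some $i$, replace $J$ by $J'=J\cup\{i\}$.

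The vector $h^J-h^{J'}=y^{J'}-y^J$ lies in $\mathbb R^{I'}$, has $i$-th entry $h^J_i$, and is $B$-orthogonal to $h^{J'}$. By (4.3), $E_J-E_{J'}>\rho^2\tau$. By (4.5), there are at most $16(j+1)^4/\rho^2$ enlargements. The final set satisfies $|J|\le d$, and $y=y^J$ has the required properties. □

Next, we describe these vectors in logarithmic coordinates. Let $G\in\mathbb R^{S\times d}$ have positive entries. Denote by $V(B,G)$ the set of all $\operatorname{Log}s$, where $s\in\mathbb R^d$ and $s>0$, for which some subspace in $\mathscr Y(B,S)$ contains a vector $y$ with

$$y^\top By<0,\qquad |y-Gs|\le4\rho\,Gs.\tag{4.6}$$

We use the following form of Carathéodory's theorem. Every nonzero point of a pointed polyhedral cone of dimension at most $r$ is a strictly positive combination of an $r$-tuple of extreme generators, repetitions being allowed.

**Lemma 4.3.** *One can list $p^{d^{O(1)}}$ polyhedra in $\mathbb R^d$ such that*

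*(a) their union contains $V(B,G)$;*

*(b) each of their points is within maximum-norm distance $\Delta^2/6$ of a point of $V(B,G)$.*

*Each polyhedron is the projection of the solution set of $d^{O(1)}$ linear inequalities in $O(d)$ variables, with coefficients in $\{0,\pm1,\pm2\}$ and integer right-hand sides. The construction takes $p^{d^{O(1)}}$ arithmetic operations, comparisons, and evaluations of rounded logarithms.*

*Proof.* Put $r=2d$, so that $\Delta=18r$.

*The list.* We enumerate all choices of the following four kinds.

1. Choose $Y\in\mathscr Y(B,S)$ and an $r$-tuple of extreme generators of the pointed cone
$$\{(s,y)\in\mathbb R^d_+\times Y:\ |y-Gs|\le4\rho\,Gs\}.$$
Their nonnegative combinations have the form $(G_1\zeta,G_2\zeta)$ with $\zeta\in\mathbb R^r_+$. Put $Q=G_2^\top BG_2$.

2. Choose $\varepsilon\in\{\pm1\}^r$ and an $r$-tuple of extreme generators of the cone $\{\zeta\ge0:\varepsilon_a(Q\zeta)_a\ge0\ \forall a\}$. Let them be the columns of $Z$. For $\zeta=Zw$, we have
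$$\zeta^\top Q\zeta=q_+(w)-q_-(w),\qquad q_\pm(w)=\sum_{a:\,\varepsilon_a=\pm1}\varepsilon_a(Zw)_a(QZw)_a .$$
Both forms have nonnegative coefficients and at most $r^2$ nonzero terms. To a term $m=\kappa w_aw_b$ of $q_+$, assign the affine function $\ell_m(\omega)=\lceil\operatorname{Log}\kappa\rceil+\omega_a+\omega_b$. For the terms of $q_-$, do the same with rounding down.

3. Let $\mathscr M_+$ be the set of all nonzero terms of $q_+$. Choose a set $\mathscr M_-$ of nonzero terms of $q_-$, and integers $g_m\in[-\Delta^2,0]$, such that
$$\sum_{m\in\mathscr M_+}\beta^{g_m}<\sum_{m\in\mathscr M_-}\beta^{g_m}.\tag{4.7}$$
Impose on $(\omega_0,\omega)\in\mathbb R\times\mathbb R^r$ the inequalities
$$\ell_m(\omega)\le\omega_0+g_m\ \ (m\in\mathscr M_+),\qquad \ell_m(\omega)\ge\omega_0+g_m\ \ (m\in\mathscr M_-).\tag{4.8}$$

4. Put $H=G_1Z\ge0$, and discard the choice if $H$ has a zero row. For each row $l$, choose one of the functions $\lfloor\operatorname{Log}H_{la}\rfloor+\omega_a$ with $H_{la}>0$, and call it $\nu_l(\omega)$. Require it to be the largest of these functions, and require $|\sigma_l-\nu_l(\omega)|\le2\Delta r$.

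The listed polyhedron is the projection of the resulting solution set onto the variables $\sigma\in\mathbb R^d$. Extreme generators are found by enumerating sets of active inequalities. The stated bounds follow by counting the choices.

*Proof of (b).* Take a solution and put $w=\beta^\omega$. Relations (4.7) and (4.8) give $q_+(w)<q_-(w)$. Hence $\operatorname{Log}(Hw)\in V(B,G)$. Moreover,

$$0\le\operatorname{Log}(Hw)_l-\nu_l(\omega)\le1+\operatorname{Log}r\le\Delta r.\tag{4.9}$$

So $\sigma$ is within distance $3\Delta r=\Delta^2/6$ of $\operatorname{Log}(Hw)$.

*Proof of (a).* Let $\operatorname{Log}s\in V(B,G)$. For a suitable first choice, $s=G_1\zeta^0$ with $\zeta^0>0$ and $(\zeta^0)^\top Q\zeta^0<0$. We first find a nearby vector at which there is little cancellation, namely $\zeta$ with

$$\tfrac12\zeta^0\le\zeta\le\tfrac32\zeta^0,\qquad \zeta^\top Q\zeta<0,\qquad \sum_a|\zeta_a(Q\zeta)_a|\le3r\,|\zeta^\top Q\zeta|.\tag{4.10}$$

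These relations are invariant under positive diagonal scaling, so we may take $\zeta^0=e$ while proving them. Let $\zeta=e+h$ minimize the form over $\|h\|\le1/2$. The optimality conditions for this trust-region problem [24] give $\lambda\ge0$ with

$$Q\zeta=-\lambda h,\qquad Q+\lambda\mathbb I\succeq0,\qquad \lambda\|h\|^2=\lambda/4.$$

Consequently,

$$0>e^\top Qe=\zeta^\top Q\zeta+2\lambda\|h\|^2+h^\top Qh\ge\zeta^\top Q\zeta+\lambda/4 .$$

Since $\sum_a|\zeta_a(Q\zeta)_a|\le\frac34\lambda\sqrt r$, we obtain (4.10).

For a suitable second choice, $\zeta=Zw$ with $w>0$. Put $\omega=\operatorname{Log}w$ and $\Sigma=q_+(w)+q_-(w)>0$. By (4.10),

$$q_-(w)-q_+(w)\ge\Sigma/(3r).$$

Let $\omega_0$ be the largest value $\ell_m(\omega)$ over the terms of both forms. Then $\beta^{\omega_0}\le2\Sigma$. For $m\in\mathscr M_+$, put

$$g_m=\max\{\lceil\ell_m(\omega)-\omega_0\rceil,-\Delta^2\}.$$

Let $\mathscr M_-$ consist of the terms of $q_-$ with $\ell_m(\omega)-\omega_0\ge-\Delta^2$. For these terms, put $g_m=\lfloor\ell_m(\omega)-\omega_0\rfloor$. Then (4.8) holds.

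The two roundings change each term by a factor of at most $\beta^2$. Each truncation or omission contributes an error of at most $2\Sigma\beta^{-\Delta^2}\le 2^{1-\Delta}\Sigma$. Hence the right-hand side of (4.7) minus its left-hand side, multiplied by $\beta^{\omega_0}$, is at least

$$\beta^{-2}q_-(w)-\beta^2q_+(w)-4r^22^{-\Delta}\Sigma\ \ge\ \Big(\frac1{3r}-\frac3\Delta-4r^22^{-\Delta}\Big)\Sigma>0 .$$

So (4.7) holds. Finally, take the largest function in each row in the fourth choice. By (4.10), $\|\operatorname{Log}s-\operatorname{Log}(Hw)\|_\infty\le\operatorname{Log}2\le\Delta$. Together with (4.9), this places $\sigma=\operatorname{Log}s$ in the listed polyhedron. □

## 5. An Algorithm for the Regular Problem

Fix $\eta=2^{-a}$ and $\theta=2^b$ as in Proposition 3.4. A finite set $\mathscr U$ of nonzero nonnegative vectors has *height at most $M$* if all their nonzero entries have the form $\beta^g$ with $g\in\mathbb Z$ and $|g|\le M$. Consider the problem

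$$\mathbf P(k,\mathscr U):\quad \min\ f(z)\ \ \text{s.t. } \mathscr B(z)\text{ is $k$-copositive and satisfies the cuts at all }u\in\mathscr U .$$

For $k=0$, it is solved by one solver call. For $k\ge p$ and $\mathscr U=\emptyset$, it is $\mathbf{RP}(\mathscr{COP}^p)$.

**Lemma 5.1.** *Let $\mathscr U$ have height at most $M$, where $M\ge\max\{L,a,b\}$, and put $\Lambda=p+\log_2M$. Then $\mathbf P(k+j,\mathscr U)$ can be solved by solving $\Lambda^{O(1)}$ problems $\mathbf P(k,\mathscr U')$, where each $\mathscr U'\supset\mathscr U$ has height at most $M2^{p^{O(1)}}$. The number of added cuts and the number of other operations are at most $2^p\Lambda^{d^{O(1)}}$.*

*Proof.* Let $z^*$ be the minimizer of $\mathbf P(k+j,\mathscr U)$. By Lemmas 2.3 and 4.1, there are vectors $t^1,\dots,t^N$ in the standard simplex, with supports of size at most $k+j$, such that $z^*$ minimizes $f$ subject only to the cuts from $\mathscr U$ and to

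$$(t^l)^\top\mathscr B(z)t^l\ge0,\qquad l=1,\dots,N.\tag{5.1}$$

By (4.2), all cuts can be expressed with one common block of quantified variables, and $|\mathscr U|\le(2M+2)^p$. Hence the set of such tuples has a tame definition of height $Mp^{O(1)}$. By Lemma 2.2, we may fix a tuple whose nonzero entries are at least $\beta^{-M'}$, where $M'$ is a known integer with $\max\{M,\Delta^3\}\le M'\le M2^{p^{O(1)}}$. The tuple is used only in the analysis.

Put

$$\kappa=\beta^{-2M'},\qquad \Xi=[-2M',2M']^d,\qquad i_*=N\big(1+3d\lceil\log_2(2M'+1)\rceil\big)+1 .$$

Start with $\mathscr U_1=\mathscr U$.

*Iteration $i$, for $i=1,\dots,i_*$.* Find the minimizer $z^i$ of $\mathbf P(k,\mathscr U_i)$, and put $B^i=\mathscr B(z^i)$. For every $S\subset P$ with $k<|S|\le k+j$, carry out the following steps.

1. For each $Y\in\mathscr Y(B^i,S)$, form all matrices $G^0$ whose $d$ columns are extreme generators of $Y\cap\mathbb R^S_+$, scaled to have largest entry $1$. Add $\kappa$ to every entry, and store the resulting matrix $G$. We call it a *chart* for $S$.

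2. For each chart $G$ for $S$ stored so far, collect $\Xi$ and the polyhedra of Lemma 4.3 for $V(B^1,G),\dots,V(B^i,G)$. For $\sigma\in\Xi$, define
$$\Omega_i(G,\sigma)=\bigcap_{\Pi\ni\sigma}\big(\Pi+[-1,1]^d\big),$$
where $\Pi$ ranges over the collected polyhedra. List all distinct polytopes $\Omega_i(G,\sigma)$.

3. For each of these polytopes, and each $g\in\mathbb Z^d$ within maximum-norm distance $\Delta^2$ of its centroid, add the cut at the vector $u\in\mathbb R^S$ given by
$$u=\beta^{\lfloor\operatorname{Log}(G\beta^g)\rfloor}.\tag{5.2}$$

Let $\mathscr U_{i+1}$ be the enlarged set. After the last iteration, return $z^{i_*}$.

*Correctness.* The added cuts have supports of size at most $k+j$, so $\mathscr B(z^*)$ satisfies them by Lemma 4.1. Thus $f(z^i)\le f(z^*)$. If $z^i$ satisfies (5.1), then $z^i=z^*$, and all later iterates equal $z^*$ as well. It therefore suffices to show that each $t=t^l$ is violated in at most $1+3d\log_2(2M'+1)$ iterations.

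Let $S$ be the support of $t$, and let $i_1$ be the first iteration with $t^\top B^{i_1}t<0$. Then $|S|>k$. By Lemma 4.2, one of the matrices $G^0$ formed in this iteration satisfies

$$|G^0s^0-t|\le\rho t\quad\text{for some } 0\le s^0\le2e .$$

Let $G$ be the corresponding chart, and put $s^*=s^0+\kappa e$. Each entry of $Gs^*-G^0s^0$ lies between $0$ and $4d\kappa\le\rho\beta^{-M'}$. Hence

$$|Gs^*-t|\le2\rho t,\qquad \sigma^*:=\operatorname{Log}s^*\in\Xi .$$

For $i\ge i_1$, write $\Omega_i=\Omega_i(G,\sigma^*)$. These polytopes decrease with $i$ and contain $\sigma^*+[-1,1]^d$. Their volumes lie between $2^d$ and $(4M'+2)^d$.

Suppose that $t$ is violated again in an iteration $i>i_1$. The vector $y$ given by Lemma 4.2 for $B^i$ satisfies

$$|y-Gs^*|\le3\rho t\le4\rho\,Gs^*.$$

Thus $\sigma^*\in V(B^i,G)$. By Lemma 4.3(a), some polyhedron $\Pi$ listed for $V(B^i,G)$ contains $\sigma^*$.

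We claim that $\Pi+[-1,1]^d$ does not contain the centroid of $\Omega_{i-1}$. Suppose that it does. By Lemma 4.3(b), some point $\operatorname{Log}s\in V(B^i,G)$ is within distance $\Delta^2/6+1$ of this centroid. Then $g=\lfloor\operatorname{Log}s\rfloor$ is within distance $\Delta^2$ of it. So the cut (5.2) was added in iteration $i-1$, and its center satisfies $u\le Gs\le\beta^2u$.

Let $y'$ be a vector satisfying (4.6) for $B^i$ and $s$. Then

$$|y'-u|\le(4\rho\beta^2+\beta^2-1)u\le\delta u .$$

Since $B^i$ satisfies the cut at $u$, Lemma 4.1 gives $(y')^\top B^iy'\ge0$. This contradicts (4.6) and proves the claim.

By Grünbaum's inequality [17], every half-space containing the centroid of a convex body contains more than a third of its volume. Hence $\operatorname{vol}\Omega_i\le\frac23\operatorname{vol}\Omega_{i-1}$. This can happen at most $3d\log_2(2M'+1)$ times, as required.

*Heights.* Chart entries lie in $[\kappa,2]$, and $\|g\|_\infty\le2M'+1+\Delta^2$ in (5.2). Therefore the added cuts have height at most $5M'$.

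*Cost.* We have $i_*=\Lambda^{O(1)}$. For each $S$, there are $i_*p^{d^{O(1)}}$ charts, and as many polyhedra per chart.

Every number whose rounded logarithm is needed is obtained by $p^{O(1)}$ arithmetic operations from at most two iterates and from rational constants of bit length $M2^{p^{O(1)}}$. It therefore has a tame definition. By Lemma 2.2, its logarithm has modulus at most $M2^{p^{O(1)}}$. Repeated squaring and bisection find the rounded logarithm in $\Lambda^{O(1)}$ operations.

The remaining computations concern rational polyhedra in $O(d)$ variables. Each projection in Lemma 4.3 is described by $2^{d^{O(1)}}$ inequalities. The polytope $\Omega_i(G,\sigma)$ depends only on the face containing $\sigma$ in the arrangement of the corresponding hyperplanes in $\mathbb R^d$. Enumerating these faces, computing centroids by triangulation, and listing the vectors $g$ take $\Lambda^{d^{O(1)}}$ bit operations for each $S$. There are at most $2^p$ sets $S$. □

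*Proof of Theorem 3.1.* Apply Lemma 5.1 recursively, starting with $\mathbf P(j\lceil p/j\rceil,\emptyset)$. Cuts added within a recursive call are discarded when it returns. The depth of the recursion is $\lceil p/j\rceil\le p$, so all heights are at most $L2^{p^{O(1)}}$.

Put $\Lambda_0=p+\log_2L$. The number of solver calls is $\Lambda_0^{O(p/j)}$. For some absolute constant $C$, each call has at most $2^p\Lambda_0^{(j\log_22p)^C}$ cuts. The number of other operations is bounded by the product of these two bounds.

Take $j=\lceil p^{1/(C+1)}\rceil$. The sum of the two exponents of $\Lambda_0$ is then at most an integer $m=O(p^{1-\epsilon})$, for some absolute $\epsilon>0$. Since $(\ln L)^m\le m!\,L$, we have $\Lambda_0^m\le2^{o(p)}L$.

Thus $\mathbf{RP}(\mathscr{COP}^p)$ is solved within the stated bounds. Do this for both parameter pairs of Proposition 3.4, and apply Proposition 3.5 each time. □

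## 6. A Strong Dual in the Form of a Single Semidefinite Problem

The algorithm is adaptive, but every solver call is specified by a list of integers. This allows us to encode the whole computation in one semidefinite problem.

In this section, a *system* is a finite system of linear matrix inequalities with rational coefficients. It *determines* a real number $\xi$ if it is consistent and a designated variable equals $\xi$ in every solution. We use four constructions, each of polynomial cost.

**(a) Homogenization** (cf. [20]). Given a system $F_0+\sum_i y_iF_i\succeq0$, consider

$$\lambda F_0+\sum_i y_iF_i\succeq0,\qquad \begin{pmatrix}\lambda&y^\top\\ y&\nu\mathbb I\end{pmatrix}\succeq0 .$$

Its projection onto $(\lambda,y)$ consists of $(0,0)$ and the points $\lambda(1,y^0)$, where $\lambda>0$ and $y^0$ solves the given system.

**(b) Determined coefficients.** Suppose that a system determines $\xi$ through its variable $y_1$. Take two copies of its homogenization, and put $v=\lambda-\lambda'$ and $w=y_1-y_1'$. The projection onto $(v,w)$ is the line $w=\xi v$. Hence determined numbers may be used as coefficients in other systems.

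**(c) Optimal solutions.** Suppose that a semidefinite problem has an optimal solution. Join its constraints with those of its Ramana dual, and equate the two objectives. By Theorem 2.1, the resulting system projects onto the set of optimal solutions.

**(d) Arithmetic** (cf. [19]). A number obtained from determined numbers by additions, subtractions and multiplications is determined as well. To see this, represent each intermediate result as a difference of two nonnegative numbers. For inputs and products, use

$$\xi=\tfrac14(\xi+1)^2-\tfrac14(\xi-1)^2,$$

$$(v-w)(v'-w')=\tfrac12\big[(v+v')^2+(w+w')^2\big]-\tfrac12\big[(v+w')^2+(w+v')^2\big].$$

Introduce a variable for each of these nonnegative numbers, and replace its defining equation by the inequality "$\ge$". These are linear or convex quadratic constraints. By induction, each variable is at least its true value. Minimizing the sum of the variables therefore forces equality, and (c) applies.

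**Lemma 6.1.** *The families in Theorem 3.1 can be computed in time $2^{O(p)}L^{O(1)}$ by a Turing machine with an oracle for the consistency of systems.*

*Proof.* Apart from the data and small rational constants, the coefficients of a solver call involve only powers of $2^{\pm1}$ and $\beta^{\pm1}$ whose exponents are known in binary. By repeated squaring and (d), these coefficients are determined by systems of size $(pL)^{O(1)}$. By (b) and (c), the coordinates of the returned minimizer are determined by a system of size $2^{O(p)}L^{O(1)}$. This system depends on earlier calls only through the integers that specify the present call.

Store every other real number as a numerator and a denominator, each given by the sequence of operations that produces it from the data and the minimizers. By (d), its sign is found by $O(1)$ oracle queries of size $2^{O(p)}L^{O(1)}$. Constructions (a)–(d) are nested only a bounded number of times, which gives the time bound. □

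*Proof of Theorem 3.2.* By the standard simulation of Turing machines, convert the machine of Lemma 6.1 into a Boolean circuit of size $2^{O(p)}L^{O(1)}$ with NOT, AND and oracle gates. Fix its input bits to encode the data. Let its output bits $b_S$ and $b_S'$ indicate whether $S\in\mathscr S$ and $S\in\mathscr S'$.

We construct, gate by gate, a consistent system in which the variable assigned to each wire is forced to take its correct Boolean value. A NOT gate is expressed by $b=1-b_1$. An AND gate is expressed by

$$0\le b,\qquad b\le b_1,\qquad b\le b_2,\qquad b\ge b_1+b_2-1.$$

If $b$ is already forced to be Boolean, the relation $w=bv$ is equivalent to the existence of $\nu$ with

$$\begin{pmatrix}b&w\\ w&\nu\end{pmatrix}\succeq0,\qquad \begin{pmatrix}1-b&v-w\\ v-w&\nu\end{pmatrix}\succeq0.\tag{6.1}$$

Consider an oracle gate. After clearing denominators and padding with zeros, its query is one matrix inequality of fixed format, whose coefficients are linear functions of the incoming bits. The coefficients of its alternative system from Theorem 2.1 are affine functions of the same bits.

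Let $b$ be the output variable of the gate. Impose the homogenization (a) of the query with $\lambda=b$, and that of the alternative system with $\lambda=1-b$. Express all products of incoming bits and variables by (6.1). Exactly one of the two original systems is consistent. Hence the new constraints can be satisfied, and they force $b=1$ if the query is consistent and $b=0$ otherwise.

Now adjoin the variables $x$ and the constraints $b_S\,\mathscr A(x)_S\succeq0$ for all nonempty $S\subset P$, again using (6.1). The solution set of the resulting system projects exactly onto the feasible set of $\mathbf{SDP}(\mathscr S)$. By Theorem 3.1, the infimum of $c^\top x$ over this system equals $val(\mathbf{COP})$.

Let (**SD**) be the Ramana dual of this minimization problem. Theorem 2.1 gives properties (i) and (ii), as well as the alternative system for inconsistency.

Finally, adjoin to the circuit system positive semidefinite variables $U_S$ supported on $S$, and put $U=\sum_Sb'_SU_S$ using (6.1). Maximizing $-U\bullet A_0$ subject to $U\bullet A_s=c_s$, $s=1,\dots,n$, gives the value $val(\mathbf{DSDP}(\mathscr S'))=val(\mathbf{DLP})$.

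No oracle query has to be answered in order to write down any of these problems. □

**Corollary 6.2.** *Given a rational symmetric matrix $X$ of order $p$ and bit length $L$, one can construct in time $2^{O(p)}L^{O(1)}$ a semidefinite system that is consistent if and only if $X$ is completely positive.*

*Proof.* The consistent problem $\inf\{X\bullet B:B\in\mathscr{COP}^p\}$ has value $0$ if $X\in\mathscr{CP}^p$, and value $-\infty$ otherwise. Take the constraints of its dual (**SD**). □

## 7. Conclusions

For rational data, strong duality in linear copositive programming can be obtained with semidefinite constraints alone, at a cost that is single-exponential in the matrix order. With an exact semidefinite solver available, $2^{o(p)}L$ calls identify at most $n+1$ principal submatrices. The associated semidefinite problem has the exact optimal value and, when the optimum is attained, the same optimal solution of least norm.

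The constants in our bounds are large, and the dual of Section 6 encodes a computation, so neither construction is proposed as a numerical method. Rationality is used to bound the orders of magnitude that must be searched. We do not know whether comparable bounds hold for arbitrary real data, or whether polynomially many relaxations $\mathbf P(0,\mathscr U)$ suffice with single-exponential work between them.

## References

[1] M. Dür, Copositive programming – a survey, In: Recent Advances in Optimization and its Applications in Engineering, pp. 3-20, Springer, Berlin, 2010.

[2] E. de Klerk, D.V. Pasechnik, Approximation of the stability number of a graph via copositive programming, SIAM J. Optim. 12 (2002) 875-892.

[3] M.V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, Math. Program. 77 (1997) 129-162.

[4] M. Liu, G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, Math. Program. 167 (2018) 435-480.

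[5] H. Hu, An exact dual for second-order cone programming using only Lorentz-cone constraints, arXiv:2609.06757, 2026.

[6] O. Kostyukova, T. Tchemisova, On strong duality in linear copositive programming, J. Global Optim. 83 (2022) 457-480.

[7] O. Kostyukova, T. Tchemisova, An exact explicit dual for the linear copositive programming problem, Optim. Lett. 17 (2023) 107-120.

[8] O.I. Kostyukova, T.V. Tchemisova, Linear copositive programming: strong dual formulations and their properties, Commun. Optim. Theory 2023 (2023) 3.

[9] M. Bodirsky, M. Kummer, A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312, 2022.

[10] M. Laurent, L.F. Vargas, Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph, Math. Oper. Res. 48 (2023) 1017-1043.

[11] S. Bundfuss, M. Dür, An adaptive linear approximation algorithm for copositive programs, SIAM J. Optim. 20 (2009) 30-53.

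[12] R.W. Cottle, G.J. Habetler, C.E. Lemke, On classes of copositive matrices, Linear Algebra Appl. 3 (1970) 295-310.

[13] J. Nie, Z. Yang, X. Zhang, A complete semidefinite algorithm for detecting copositive matrices and tensors, SIAM J. Optim. 28 (2018) 2902-2921.

[14] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

[15] A. Nemirovski, C. Roos, T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, Math. Program. 86 (1999) 463-473.

[16] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488-499.

[17] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960) 1257-1261.

[18] M. Bădoiu, K.L. Clarkson, Smaller core-sets for balls, In: Proc. 14th ACM-SIAM Symposium on Discrete Algorithms, pp. 801-802, 2003.

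[19] S.P. Tarasov, M.N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, Discrete Appl. Math. 156 (2008) 2070-2078.

[20] T. Netzer, R. Sinn, A note on the convex hull of finitely many projections of spectrahedra, arXiv:0908.3386, 2009.

[21] S. Basu, M.-F. Roy, Bounding the radii of balls meeting every connected component of semi-algebraic sets, J. Symbolic Comput. 45 (2010) 1270-1279.

[22] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512-530.

[23] P.H. Diananda, On non-negative forms in real variables some or all of which are non-negative, Proc. Cambridge Philos. Soc. 58 (1962) 17-25.

[24] J.J. Moré, D.C. Sorensen, Computing a trust region step, SIAM J. Sci. Statist. Comput. 4 (1983) 553-572.
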